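# Non-IID Federated Learning: An Elementary Proof of the Sharper Risk Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wei, Li, Liu and Wang bound the excess risk of non-IID federated learning by the fixed point of a weighted local Rademacher complexity. Their proof, like the standard proofs of such bounds, rests on a Talagrand-type concentration inequality. In this paper, we give a short proof that imports no concentration result. It compares an exponential moment of a maximum with an expected maximum, using a Taylor estimate for one sample and Jensen's inequality to add the other samples. Localization then takes a single integral. The constants $800G$ and $16G+12$ improve to $288G$ and $12G+12$. We work under the hypotheses used in the original proof. Some of these are missing from the printed statement, and we show by examples that it is false without them.**

***Index Terms*—Federated learning, non-IID, excess risk bound, local Rademacher complexity.**

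## I. Introduction

In federated learning (FL), $K$ clients train one model on $n$ samples in total, and each client may draw its samples from a different distribution. The main theorem of Wei, Li, Liu and Wang [1, Theorem 1] compares the empirical minimizer $\widehat f$ with the best hypothesis $f^*$ in this setting. For a loss bounded by $B$ and any $G>1$, it asserts that, with probability at least $1-\delta$,

$$P(\ell_{\widehat f}-\ell_{f^*})\le \frac{800G}{B}r^*+\frac{(16G+12)B\log(1/\delta)}{n},\tag{1}$$

where $r^*$ is a fixed point associated with the weighted local Rademacher complexity.

**The Cost of Concentration.** The difficult step is a uniform deviation bound that is sensitive to variance. In [1], it comes from an exponential Efron–Stein inequality. That inequality leaves a random variance term, which requires a second concentration inequality and the contraction principle. One can shorten the text by citing Klein and Rio [2], but the difficulty then sits in the citation. We remove this machinery. A constant factor in front of the expected supremum is harmless for (1), and once a factor of two is allowed, the deviation bound follows from a direct induction.

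**Contributions:**

- We prove (1), with smaller constants, from calculus and the inequalities of Jensen and Markov. The proof uses no entropy, isoperimetry, self-bounding functions or contraction.
- We make explicit the hypotheses used in the proof in [1], and show that they cannot be omitted.

### A. Related Work

**Local Rademacher complexity.** Bounds of the form (1) go back to Massart [3] and Bartlett, Bousquet and Mendelson [4]. Their method rescales each function by its variance, controls the rescaled class by peeling or star-shapedness, and applies Talagrand's inequality [5]. Yousefi et al. [6] extend it to multi-task learning, and [1] follows their argument. The recent exposition [7] also relies on Talagrand's inequality. We keep the rescaling and the classical symmetrization step from this literature. Our integral is a continuous form of peeling.

**Concentration of suprema.** Talagrand's inequality has been simplified several times. Ledoux's proof, presented in [8], tensorizes entropy and integrates differential inequalities for Laplace transforms. Klein and Rio [2] refine this method for non-identically distributed samples. Panchenko [9] combines symmetrization with the convex distance inequality on the cube, and controls the resulting random variance by a self-bounding inequality.

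Closest to our argument are the infimum-convolution inequalities of Maurey [10] and Samson [11], which also pass from one variable to a product by induction. Samson applies them to suprema of independent sums. The device of carrying an arbitrary offset through the induction is familiar from the proof of the contraction principle [12]. The form of our Proposition 2 is modeled on Vitale's inequality [13] for centered Gaussian processes,

$$\mathbb E\exp\sup_t\big(X_t-\tfrac12\mathbb EX_t^2\big)\le\exp\big(\mathbb E\sup_t X_t\big).$$

None of these results is used below.

Section II fixes the setting, Section III states and discusses the theorem, and Section IV concludes. The Appendix contains the proof and the examples.

## II. Preliminaries and Notations

Client $k$ holds $n_k$ samples with distribution $\rho_k$, and all samples are independent. As in [1], the aggregation weights are $p_k=n_k/n$, where $n=\sum_k n_k$. List the pairs $(\mathbf x_i^k,y_i^k)$ as $z_1,\dots,z_n$. Since $p_k/n_k=1/n$, the expected and empirical FL averages of a function $g$ are

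$$Pg=\sum_{k=1}^Kp_k\mathbb E_{\rho_k}g=\frac1n\sum_{i=1}^n\mathbb Eg(z_i),\qquad P_ng=\frac1n\sum_{i=1}^ng(z_i).$$

Each $f$ in the hypothesis space $\mathcal H$ has a loss $\ell_f(\mathbf x,y)=\ell(f(\mathbf x),y)$ with $|\ell_f|\le B$. Let $f^*$ minimize $P\ell_f$ and let $\widehat f$ minimize $P_n\ell_f$ over $\mathcal H$. The excess loss space and its localizations are

$$\mathcal L^*=\{\ell_f-\ell_{f^*}:f\in\mathcal H\},\qquad \mathcal L_r^*=\{g\in\mathcal L^*:Pg^2\le r\}.$$

Every $\mathcal L_r^*$ contains $0$. For measurability, we adopt the usual convention that every member of $\mathcal L^*$ is a pointwise limit of a sequence from one fixed countable subclass.

***Definition 1 (Weighted Local Rademacher Complexity [1]):*** With independent uniform signs $\epsilon_i$, independent of the samples,

$$\mathcal R(\mathcal L_r^*,p)=\mathbb E\sup_{g\in\mathcal L_r^*}\frac1n\sum_{i=1}^n\epsilon_ig(z_i).$$

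***Assumption 1 (Fixed Point):*** The number $r^*>0$ satisfies $B\,\mathcal R(\mathcal L_r^*,p)\le\sqrt{rr^*}$ for all $r>r^*$.

A function $\psi\ge0$ is *sub-root* if it is nondecreasing and $\psi(r)/\sqrt r$ is nonincreasing. In [1, Proposition 1 and Eq. (12)], $r^*$ is the fixed point of a sub-root $\psi$ with $B\,\mathcal R(\mathcal L_r^*,p)\le\psi(r)$ for $r>r^*$. This implies Assumption 1, because $\psi(r)/\sqrt r\le\psi(r^*)/\sqrt{r^*}=\sqrt{r^*}$.

***Assumption 2 (Bernstein Condition):*** $Pg^2\le B\,Pg$ for all $g\in\mathcal L^*$.

This inequality is used in the last display of the proof of [1, Proposition 2]. It is automatic for losses in $[0,B]$. It becomes a hypothesis when that argument is transferred to $\mathcal L^*$, at the end of the proof of [1, Theorem 1].

## III. Sharper Risk Bound

***Theorem 1 (Excess Risk Bound):*** Suppose that Assumption 1 holds. For $G>1$ and $\delta\in(0,1)$, put

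$$u=\frac{288G}{B}r^*+\frac{(12G+12)B\log(1/\delta)}{n}.$$

With probability at least $1-\delta$,

$$Pg-P_ng\le\max\Big\{u,\ \frac{Pg^2}{BG}\Big\}\qquad\text{for all }g\in\mathcal L^*.\tag{2}$$

If Assumption 2 also holds, then on the same event

$$P(\ell_{\widehat f}-\ell_{f^*})\le u.\tag{3}$$

In particular, (1) holds.

**Discussion.** The client distributions and sample sizes are arbitrary. The loss need not be Lipschitz, and $\mathcal H$ need not be convex or star-shaped. Assumption 2 concerns only the mixture $P$, so it may fail on individual clients. Under that assumption, (2) also yields the uniform bound that [1] obtains on the way to (1):

$$Pg\le\max\Big\{\frac G{G-1}P_ng,\ P_ng+u\Big\}\qquad\text{for all }g\in\mathcal L^*.$$

***Remark 1 (The Printed Statement):*** The statement of [1, Theorem 1] omits Assumption 2. It also describes $r^*$ as the unique positive solution $r_0$ of $\mathcal R(\mathcal L_r^*,p)=r$, without the sub-root majorant or the factor $B$ used in its proof. Read literally, that statement is false. Examples 1–3 show that each of the three omissions alone invalidates it, so we prove the theorem with the hypotheses of its original proof.

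If $\mathcal R(\mathcal L_r^*,p)$ is itself sub-root, then Assumption 1 holds with $r^*=\max\{1,B^2\}\,r_0$. Hence (3) gives (1) even with $r_0$ in place of $r^*$ whenever $B\le5/3$. The separate complexity estimate for linear models in [1, Theorem 2] is neither used nor claimed here (see Example 3).

***Remark 2 (Generality):*** For (3), it suffices that $Pg^2\le V\,Pg$ on $\mathcal L^*$ for some $V<BG$. Thus any Bernstein constant is covered by a suitable $G$. This includes the constant $V=BL^2$ that arises in [1] for $L$-Lipschitz losses.

***Remark 3 (Proof Novelty):*** The tail bound (7) below is known up to constants [2], [6]. What is new, to our knowledge, is its derivation through Propositions 1 and 2. At each step, the maximum is compared with a coordinate chosen *before* the new sample is drawn. Only the deterministic variance of that coordinate enters, so there is no random variance to control afterwards. The price is the factor two in front of $\mathbb EZ$ in (7). We therefore do not recover concentration around the mean, which Theorem 1 does not need.

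## IV. Conclusions

The excess risk bound for non-IID FL follows from a one-sample inequality, an induction and an integral, with better constants than before. The argument never uses identical distributions, even within a client. It may also replace Talagrand's inequality in other localization proofs that tolerate a constant factor on the expected supremum.

## Appendix

### Propositions for Maxima of Independent Sums

Let $T$ be a finite set, and write $\max(a)$ for the largest coordinate of $a\in\mathbb R^T$.

***Proposition 1:*** Let $\xi$ be a bounded random vector in $\mathbb R^T$ with $\mathbb E\xi(t)=0$ and $\xi(t)\le1/4$ for all $t$. Define $\eta(t)=2\xi(t)+2\mathbb E[\xi(t)^2]$. Then, for every $a\in\mathbb R^T$,

$$\mathbb Ee^{\max(a+\xi)}\le e^{\mathbb E\max(a+\eta)}.$$

*Proof:* Adding a constant to all coordinates of $a$ multiplies both sides by the same factor. We may therefore assume that $a\le0$ and $a(s)=0$ for some $s\in T$. Put $F=\max(a+\xi)$ and $M=\mathbb E\max(a+\eta)$. Then

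$$M\ge2\mathbb E[\xi(s)^2]\qquad\text{and}\qquad M\ge2\mathbb EF.$$

The first bound keeps only the coordinate $s$. The second holds because $a+\eta\ge2(a+\xi)$ in every coordinate.

We have $\xi(s)\le F\le1/4$. On $(-\infty,1/4]$, the first two derivatives of the exponential are at most $e^{1/4}<4/3$. The mean value theorem and Taylor's formula give

$$e^F\le e^{\xi(s)}+\tfrac43\big(F-\xi(s)\big)\le1+\xi(s)+\tfrac23\xi(s)^2+\tfrac43\big(F-\xi(s)\big).$$

Taking expectations, $\mathbb Ee^F\le1+\frac13M+\frac23M\le e^M$. ∎

***Proposition 2:*** Let $\xi_1,\dots,\xi_n$ be independent vectors as in Proposition 1, with corresponding vectors $\eta_1,\dots,\eta_n$. Then, for every $a\in\mathbb R^T$,

$$\mathbb Ee^{\max(a+\xi_1+\dots+\xi_n)}\le e^{\mathbb E\max(a+\eta_1+\dots+\eta_n)}.$$

*Proof:* We use induction on $n$, the case $n=1$ being Proposition 1. Put $Y=\eta_1+\dots+\eta_{n-1}$ and $m(y)=\mathbb E\max(a+y+\eta_n)$, so that the right-hand side is $e^{\mathbb Em(Y)}$. Then

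$$\begin{aligned}
\mathbb Ee^{\max(a+\xi_1+\dots+\xi_n)-\mathbb Em(Y)}
&\le\mathbb E_{\xi_n}e^{\mathbb E_Y[\max(a+Y+\xi_n)-m(Y)]}\\
&\le\mathbb E_Y\mathbb E_{\xi_n}e^{\max(a+Y+\xi_n)-m(Y)}\le1.
\end{aligned}$$

The first step is the induction hypothesis with $\xi_n$ fixed and offset $a+\xi_n$. The second is Jensen's inequality. The third is Proposition 1 with $Y$ fixed and offset $a+Y$. ∎

### Proof of Theorem 1

Inequality (2) passes to pointwise limits by bounded convergence, and Assumption 1 passes to subclasses. We may thus take $\mathcal L^*$ to be countable and to contain $0$. Set $r=BGu$, which exceeds $r^*$, and define

$$h_g=\frac{r\,g}{\max\{r,Pg^2\}},\qquad Z=\sup_{g\in\mathcal L^*}(P-P_n)h_g.$$

Then $|h_g|\le2B$ and $Ph_g^2\le r$. Inequality (2) says exactly that $Z\le u$.

**1) The mean of $Z$.** For $s\ge r$, let $D_s=\sup_{g\in\mathcal L_s^*}(P-P_n)g$, which is nonnegative because $0\in\mathcal L_s^*$. Let $(z_i')$ be an independent copy of the sample. Exchanging $z_i$ and $z_i'$ preserves the joint law, so Jensen's inequality and Assumption 1 give

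$$\mathbb ED_s\le\mathbb E\sup_{g\in\mathcal L_s^*}\frac1n\sum_{i=1}^n\epsilon_i\big(g(z_i')-g(z_i)\big)\le2\mathcal R(\mathcal L_s^*,p)\le\frac{2\sqrt{sr^*}}B.\tag{4}$$

Since $h_g=g\int_r^\infty\mathbf 1\{Pg^2\le s\}\,rs^{-2}\,ds$ and $D_s\ge0$, we have $Z\le\int_r^\infty D_s\,rs^{-2}\,ds$. By (4),

$$\mathbb EZ\le\frac{2r\sqrt{r^*}}B\int_r^\infty s^{-3/2}\,ds=\frac{4\sqrt{rr^*}}B.\tag{5}$$

**2) The tail of $Z$.** Put

$$\lambda=\frac1{8B(G+1)},\qquad\xi_i(g)=\lambda\big(\mathbb Eh_g(z_i)-h_g(z_i)\big).$$

The vectors $\xi_i$ are independent and centered, and they satisfy

$$\xi_i(g)\le4B\lambda\le\tfrac14,\qquad\sum_i\xi_i(g)=\lambda n(P-P_n)h_g,\qquad\sum_i\mathbb E[\xi_i(g)^2]\le\lambda^2nr.$$

Apply Proposition 2 with $a=0$ to finite sets $T$ increasing to $\mathcal L^*$. Monotone convergence gives

$$\mathbb Ee^{\lambda nZ}\le\exp\big(2\lambda n\,\mathbb EZ+2\lambda^2nr\big).\tag{6}$$

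By Markov's inequality, with probability at least $1-\delta$,

$$Z\le2\mathbb EZ+2\lambda r+\frac{\log(1/\delta)}{\lambda n}.\tag{7}$$

Here $2\lambda r\le u/4$. By (5) and the arithmetic–geometric mean inequality,

$$2\mathbb EZ\le8\sqrt{\frac{uGr^*}B}\le\frac u{12}+\frac{192Gr^*}B.$$

Therefore

$$Z\le\frac u3+\frac{192Gr^*}B+\frac{8(G+1)B\log(1/\delta)}n=\frac u3+\frac{2u}3=u,$$

which proves (2).

**3) The empirical minimizer.** The function $g=\ell_{\widehat f}-\ell_{f^*}$ satisfies $P_ng\le0$. If $Pg>u$, then (2) and Assumption 2 give

$$0<Pg\le\frac{Pg^2}{BG}\le\frac{Pg}G,$$

which is impossible for $G>1$. The same contradiction arises if $Pg^2\le V\,Pg$ with $V<BG$. This proves (3) and Remark 2. ∎

### Examples for Remark 1

These examples play no part in the proof. All have $K=1$ and a Lipschitz loss. Write $c_n=\mathbb E\big(\frac1n\sum_i\epsilon_i\big)_+$, so that $0<c_n\le1/(2\sqrt n)$.

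***Example 1 (Without the Bernstein Condition):*** Let $\mathcal H$ consist of the constants $t\in[0,1]$, with $y\in\{0,1\}$, loss $|t-y|$ and $B=1$. Let $\sigma=1-2y$ have mean $n^{-1/2}$. Then $f^*=0$, the excess losses are $t\sigma$, and $\mathcal R(\mathcal L_r^*,p)=c_n\min\{\sqrt r,1\}$. This function is sub-root, and Assumption 1 holds with $r^*=r_0=c_n^2\le1/n$.

By the central limit theorem, the probability that $\sum_i\sigma_i<0$ tends to $\Pr(N(0,1)<-1)>0.15$. On that event, $\widehat f=1$ and the excess risk is $n^{-1/2}$. So (1) fails for $G=2$, $\delta=0.1$ and large $n$.

***Example 2 (Without the Sub-Root Condition):*** Let $\mathbf x$ be uniform on $4n$ points, with $y=0$, loss $|f(\mathbf x)-y|$ and $B=1$. Let $\mathcal H$ consist of the constants in $[0,1]$ and the indicators of sets of $3n$ points. Then $f^*=0$ and Assumption 2 holds.

For $r<3/4$, we have $\mathcal R(\mathcal L_r^*,p)=c_n\sqrt r$. For every $r$, the complexity is at most the expected fraction of positive signs, which is $1/2$. Hence $r_0=c_n^2\le1/n$ is the unique positive fixed point. However, some indicator always vanishes on the sample, and it is an empirical minimizer with excess risk $3/4$. So (1) with $r_0$ fails for large $n$.

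***Example 3 (Without the Factor $B$):*** Let $\mathbf x$ be uniform on the standard basis of $\mathbb R^{2n}$, with $y=0$. Take $\mathcal H=\{\mathbf x\mapsto\mathbf w^T\mathbf x:\|\mathbf w\|_2\le1\}$ and the loss $B|f(\mathbf x)-y|$. Then $f^*=0$ and Assumption 2 holds. Since $\mathcal L^*$ is closed under multiplication by numbers in $[0,1]$, its local complexity is sub-root. It is also positive and at most $B$, so $r_0\le B$.

Give $\mathbf w$ the value $n^{-1/2}$ on $n$ unobserved coordinates and $0$ elsewhere. This is an empirical minimizer, and its excess risk is $B/(2\sqrt n)$. For $n=10^4$, $B=10^7$, $G=2$ and $\delta=1/e$, that risk is $50000$. The right-hand side of (1) with $r_0$ is at most $45600$.

The same example shows that [1, Theorem 2] fails as printed. Since $\mathbf w$ has only one singular value, that theorem with $\vartheta=1$ would give $\mathcal R(\mathcal L_r^*,p)\le\sqrt{2r/n}$. Then (3) would apply with $r^*=2B^2/n$ and bound the excess risk by $\mathcal O(B/n)$, which is false for large $n$.
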